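\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\Eg}{\mathbb{E}_{\mathbf{g}}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\limlaw}{\stackrel{\mathcal{D}}{\longrightarrow}}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A Short Proof of the Limit Law for Spin Covariances\\ in the SK Model at High Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the rescaled covariance $\sqrt N\langle\sigma_i;\sigma_j\rangle$ of two distinct spins in the Sherrington-Kirkpatrick model converges in distribution to Hanen's limit law, for inverse temperature $\beta<1/2$ and any external field. We remove a single spin. The covariance then becomes, to leading order, a function of two conditionally Gaussian fields, and the one variance that stays random is determined by a linear scalar equation. The argument applies whenever the strict de Almeida-Thouless condition holds and the overlap concentrates at its replica symmetric value with third absolute moment $o(N^{-1})$. Combined with a recent preprint of Kusuoka and Nakajima, it gives the limit law for non-zero field in the whole strict de Almeida-Thouless region.
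\end{abstract}

\section{Introduction}

The Sherrington-Kirkpatrick (SK) model \cite{SK} is the random probability measure on $\{-1,1\}^N$ with weights proportional to $e^{H_N(\sigma)}$, where
\[ H_N(\sigma)=\sum_{1\le k<l\le N}g_{kl}\sigma_k\sigma_l+h\sum_{k=1}^N\sigma_k. \]
The couplings $g_{kl}=g_{lk}$, $k<l$, are independent $\mathcal N(0,t/N)$ variables, and $t=\beta^2\ge0$ and $h\in\bR$ are fixed. We write $\langle\cdot\rangle$ for the Gibbs average, also over independent replicas $\sigma^1,\sigma^2,\dots$, and $\bE$ for the average over all other randomness. Magnetizations, covariances and overlaps are denoted by
\[ m_k=\langle\sigma_k\rangle,\qquad m_{kl}=\langle\sigma_k;\sigma_l\rangle=\langle\sigma_k\sigma_l\rangle-m_km_l,\qquad R_{ab}=\frac1N\sum_{k=1}^N\sigma_k^a\sigma_k^b. \]
With $Z\sim\mathcal N(0,1)$, let
\[ q=\bE\tanh^2(h+\sqrt{tq}\,Z),\qquad \mu=\bE\sech^4(h+\sqrt{tq}\,Z). \]
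The first equation has a unique solution if $h\neq0$ \cite[Prop.\ 1.3.8]{Tal11}, and we take $q=0$ if $h=0$.

\begin{theorem}\label{thm:main}
Let $0\le t<1/4$, $h\in\bR$ and $i\ne j$. Then, as $N\to\infty$,
\begin{equation}\label{eq:main}
\sqrt N\,m_{ij}\limlaw\sqrt{\frac t{1-t\mu}}\;Z_1\sech^2(h+\sqrt{tq}\,Z_2)\sech^2(h+\sqrt{tq}\,Z_3),
\end{equation}
where $Z_1,Z_2,Z_3$ are independent standard Gaussians. More generally, \eqref{eq:main} holds for all $t\ge0$ and $h\in\bR$ such that $t\mu<1$ and
\begin{equation}\label{eq:conc}
\lim_{N\to\infty}N\,\bE\big\langle|R_{12}-q|^3\big\rangle=0.
\end{equation}
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}[1)]
\item For sufficiently small $t$, \eqref{eq:main} is due to Hanen \cite{H}, and it is the main theorem of Brennecke, Schertzer and Van Dam \cite{BSV}. Hanen also obtains convergence of all moments, which we do not address.
\item For $t<1/4$, condition \eqref{eq:conc} follows from a short argument of Lata\l a, reproduced in Lemma \ref{lm:latala}. In this range we therefore use no estimate on the SK model without proving it.
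\item For $t,h>0$ with $t\mu<1$, the preprint \cite[Theorem 1.1 and (1.17)]{KN} shows that
\[ \bE\big\langle(R_{12}-q)^2\big\rangle\le C/N,\qquad \bE\big\langle\mathbf 1_{\{|R_{12}-q|\ge\eta\}}\big\rangle\le C_\eta e^{-c_\eta N}\quad\text{for every }\eta>0, \]
with $c_\eta>0$. This implies \eqref{eq:conc}, as recorded in \cite[(5.3)]{KN}. Together with the symmetry $\sigma\mapsto-\sigma$, Theorem \ref{thm:main} thus gives \eqref{eq:main} for all $h\ne0$ under the de Almeida-Thouless condition $t\mu<1$ \cite{AT}. For non-zero field, this answers the question in Remark 2) of \cite{BSV}. We do not use \cite{KN} anywhere else.
\end{enumerate}

Hanen computes each moment of $m_{ij}$ by a Taylor expansion of the corresponding order along a cavity interpolation, and he uses a central limit theorem for overlaps. The proof in \cite{BSV} starts from bounds on two and three point functions, obtained by It\^o calculus as in \cite{ABSY}. It expands $m_{ij}$ over self-avoiding paths and identifies the joint law of the path sums by Stein's method and by counting intersections of up to four paths. The proof below needs no central limit theorem and no combinatorics, because it works with variables that are exactly Gaussian after conditioning. The idea is as follows.

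Let a prime mark the quantities of the system with spin $i$ removed, and put
\begin{equation}\label{eq:fields}
Y=h+\sum_{k\ne i}g_{ik}m'_k,\qquad \xi=\sqrt N\sum_{k\ne i}g_{ik}m'_{jk},\qquad X=\xi\sech^2Y.
\end{equation}
The cavity method predicts $m_i\approx\tanh Y$ and $\sqrt Nm_{ij}\approx X$. The path expansion of \cite{BSV} comes from iterating the second relation. We apply it only once. Given the couplings that do not involve $i$, the pair $(\xi,Y-h)$ is centered Gaussian with covariance matrix
\begin{equation}\label{eq:cov}
t\begin{pmatrix}S'&\kappa\\ \kappa&q'\end{pmatrix},\quad
S'=\sum_{k\ne i}(m'_{jk})^2,\quad q'=\frac1N\sum_{k\ne i}(m'_k)^2,\quad \kappa=\frac1{\sqrt N}\sum_{k\ne i}m'_{jk}m'_k.
\end{equation}
Overlap concentration gives $q'\approx q$ and $\kappa\approx0$. What remains is to find $S'$, which is close to $S=\sum_{k=1}^Nm_{jk}^2$. Now $Nm_{ij}^2$ has conditional mean close to $t\mu S$, and $i$ was an arbitrary site other than $j$. A law of large numbers over these sites should then give
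\begin{equation}\label{eq:row}
S=m_{jj}^2+\sum_{k\ne j}m_{jk}^2\approx m_{jj}^2+t\mu S,\qquad\text{that is,}\qquad S\approx\frac{m_{jj}^2}{1-t\mu}.
\end{equation}
Since $m_{jj}=1-m_j^2$, this accounts for every factor in \eqref{eq:main}.

The next two propositions make these steps precise. After some preparation in Section \ref{sec:notation}, they are proved in Sections \ref{sec:cavity} and \ref{sec:row}.

\begin{prop}\label{prop:cavity}
Assume \eqref{eq:conc} and let $i\ne j$. Then, as $N\to\infty$,
\[ \bE(m_i-\tanh Y)^2\to0,\qquad \bE\big(\sqrt Nm_{ij}-X\big)^2\to0,\qquad \bE\sum_{k\ne i}(m_{jk}-m'_{jk})^2\to0. \]
\end{prop}

\begin{prop}\label{prop:row}
Assume \eqref{eq:conc} and $t\mu<1$, and let $i\ne j$. Then, in probability as $N\to\infty$,
\[ q'\to q,\qquad\kappa\to0,\qquad(1-t\mu)S'-m_{jj}^2\to0. \]
\end{prop}

For small $t$, the first two limits in Prop.\ \ref{prop:cavity} are known. The first is the classical cavity equation (see \cite{MPV,Tal11,Cha}), and the second is due to Adhikari, Brennecke, von Soosten and Yau \cite{ABSY}. We derive all three limits from one Gaussian identity, by a two-replica computation in the style of Talagrand's treatment of cavity fields \cite[Chapter 1]{Tal11}. Overlap moments were also used to control the covariance matrix at $h=0$ in \cite{EG}. The disorder average of \eqref{eq:row} corresponds to the known asymptotics of $\bE m_{ij}^2$, see \cite[Cor.\ 2.6.2]{Tal03} and \cite{ABSY}. Our main point is that \eqref{eq:row} holds without averaging, and that this follows from the symmetry between sites.

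\begin{proof}[Proof of Theorem \ref{thm:main}]
If $t<1/4$, then $t\mu<1$, and \eqref{eq:conc} holds by Lemma \ref{lm:latala}. So it suffices to prove the general statement. Since $q'\to q$, we have $Y\limlaw h+\sqrt{tq}\,Z$. The variable $m_{jj}$ has the same law as $1-m_i^2$, so Props.\ \ref{prop:cavity} and \ref{prop:row} give
\[ (S',\kappa,q')\limlaw(V^2,0,q),\qquad V=(1-t\mu)^{-1/2}\sech^2(h+\sqrt{tq}\,Z_3). \]
For $a,b\in\bR$, it follows from \eqref{eq:cov} that
\[ \bE\, e^{\mathrm ia\xi+\mathrm ib(Y-h)}=\bE\, e^{-\frac t2(a^2S'+2ab\kappa+b^2q')}\longrightarrow\bE\, e^{-\frac t2(a^2V^2+b^2q)}, \]
because the integrands are bounded by one. Hence $(\xi,Y)\limlaw(\sqrt t\,VZ_1,\,h+\sqrt{tq}\,Z_2)$, and $X=\xi\sech^2Y$ converges in law to the right side of \eqref{eq:main}. By Prop.\ \ref{prop:cavity}, so does $\sqrt Nm_{ij}$.
\end{proof}

\section{Notation and Overlap Bounds}\label{sec:notation}

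Constants $C$ depend only on $t$ and $h$. We write $\|\cdot\|_2$ for the $L^2$ norm with respect to $\bE$, and $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. The words ``by symmetry'' refer to the invariance of the law of the couplings under permutations of the sites.

Let $\langle\cdot\rangle'$ be the Gibbs average over $(\sigma_k)_{k\neq i}$ obtained by deleting from $H_N$ all terms that contain $\sigma_i$, and set
\[ \vg=(g_{ik})_{k\ne i},\qquad\vm'=(m'_k)_{k\ne i},\qquad\vx=(\sigma_k-m'_k)_{k\ne i},\qquad M'=(m'_{kl})_{k,l\ne i}. \]
Thus $\langle\vx\rangle'=0$ and $\langle\vx\otimes\vx\rangle'=M'$. The vector $\vg$ is independent of $\langle\cdot\rangle'$, and $\Eg$ denotes integration over $\vg$ alone. For a real function $f$ and $n=0,1,2$, writing a square with two replicas gives
\begin{equation}\label{eq:replica}
\big|\langle f(\vx)\,\vx^{\otimes n}\rangle'\big|^2=\big\langle f(\vx^1)f(\vx^2)\,(\vx^1\cdot\vx^2)^n\big\rangle'.
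\end{equation}

The following lemma and its proof are due to Lata\l a, see \cite[Section 1.4]{Tal11}.

\begin{lemma}\label{lm:latala}
If $t<1/4$, then $\bE\langle|R_{12}-q|^3\rangle\le CN^{-3/2}$. In particular, \eqref{eq:conc} holds.
\end{lemma}

\begin{proof}
Put $Q_{ab}=R_{ab}-q$. For $s\in[0,1]$, let $\nu_s$ be the expected Gibbs average for
\[ \sqrt s\sum_{k<l}g_{kl}\sigma_k\sigma_l+\sum_k\big(h+\sqrt{(1-s)tq}\,z_k\big)\sigma_k, \]
where the $z_k$ are new independent standard Gaussians. The $s$-derivative of the covariance of this Hamiltonian at $\sigma^a,\sigma^b$ is $tNQ_{ab}^2/2$ plus a constant. Gaussian integration by parts therefore gives, for $f=f(\sigma^1,\sigma^2)$,
\[ \frac{d}{ds}\nu_s(f)=\frac{tN}2\,\nu_s\big(f\,(Q_{12}^2-2Q_{13}^2-2Q_{23}^2+3Q_{34}^2)\big). \]
If $f\geq0$ is an increasing function of $Q_{12}^2$, then $f$ and $Q_{12}^2$ are non-negatively correlated under each Gibbs measure. So $\nu_s(fQ_{34}^2)\le\nu_s(fQ_{12}^2)$, and the derivative is at most $2tN\nu_s(fQ_{12}^2)$. Consequently, with $\lambda=t+1/4\in(2t,1/2)$, the function
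\[ s\mapsto\nu_s\big(\exp((\lambda-2ts)NQ_{12}^2)\big) \]
is non-increasing. Under $\nu_0$, the signs $\sigma_k^1\sigma_k^2$ are i.i.d.\ with mean $q$, so Hoeffding's inequality gives $\nu_0(\sqrt N|Q_{12}|\ge u)\le2e^{-u^2/2}$. The value at $s=0$ is thus at most $C$. Hence $\bE\langle\exp((\lambda-2t)NQ_{12}^2)\rangle\le C$, which implies the claim.
\end{proof}

All errors below are measured by one quantity. Let $\Delta=\Delta(\sigma^1,\sigma^2)$ be the largest absolute value among
\begin{equation}\label{eq:Delta}
\frac{\vx^1\cdot\vx^2}N,\qquad\frac{\vx^a\cdot\vm'}N,\qquad\frac{|\vx^a|^2}N-(1-q),\qquad q'-q\qquad(a=1,2),
\end{equation}
and put $\delta=(\langle\Delta^3\rangle')^{1/3}$. Note that $\Delta,\delta\le4$ and $\langle\Delta^2\rangle'\le\delta^2$.

\begin{lemma}\label{lm:delta}
If \eqref{eq:conc} holds, then $N\,\bE\,\delta^3\to0$.
\end{lemma}

\begin{proof}
Let $P=N^{-1}\sum_{k\ne i}\sigma_k^1\sigma_k^2-q$. Let $P_a$ be its conditional mean under $\langle\cdot\rangle'$ given $\sigma^a$, and let $P_0=\langle P\rangle'$. The quantities in \eqref{eq:Delta} are
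\[ P-P_1-P_2+P_0,\qquad P_a-P_0,\qquad P_0-2P_a-1/N,\qquad P_0. \]
By Jensen's inequality, $\delta^3\le C\langle|P|^3\rangle'+CN^{-3}$. To return to the full system, we sum over spin $i$. With $c(\sigma)=\cosh(h+\sum_{k\ne i}g_{ik}\sigma_k)\ge1$, this gives
\[ \langle|P|^3\rangle=\frac{\langle|P|^3c(\sigma^1)c(\sigma^2)\rangle'}{(\langle c\rangle')^2}\ge\frac{\langle|P|^3\rangle'}{\langle c^2\rangle'}. \]
Since $\Eg\langle c^2\rangle'\le C$, the convexity of $u\mapsto1/u$ yields $\langle|P|^3\rangle'\le C\,\Eg\langle|P|^3\rangle$. Finally, $|P|\le|R_{12}-q|+1/N$.
\end{proof}

\section{Derivation of the Cavity Approximation}\label{sec:cavity}

We linearize the interaction between spin $i$ and the centered spins $\vx$. The three claims of Prop.\ \ref{prop:cavity} then come from testing against $1$, $\vx$ and $\vx\otimes\vx$.

Put $\tau=\tanh Y$, and let $\langle\cdot\rangle_0$ be the product of $\langle\cdot\rangle'$ with the law of a spin $\sigma_i$ of mean $\tau$. The terms of $H_N$ that contain $\sigma_i$ add up to $\sigma_iY+\sigma_i\,\vg\cdot\vx$. Hence
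\begin{equation}\label{eq:tilt}
\langle f\rangle=w^{-1}\langle fW\rangle_0,\qquad W=e^{\sigma_i\vg\cdot\vx-t(1-q)/2},\qquad w=\langle W\rangle_0\ge e^{-t/2},
\end{equation}
where the lower bound is Jensen's inequality. Define the remainder $r$ by
\[ W=1+\sigma_i\,\vg\cdot\vx+r, \]
and let $r_\pm(\vx)$ be its value at $\sigma_i=\pm1$. Set $\rho=t\,\vx^1\cdot\vx^2/N$ and $u_a=\exp\big(\frac t2(|\vx^a|^2/N-1+q)\big)$. For either sign, Gaussian integration gives
\begin{equation}\label{eq:kernel}
\begin{split}
\Eg\, r_\pm(\vx^1)\,r_\pm(\vx^2)&=u_1u_2e^\rho-(u_1+u_2-1)(1+\rho)\\
&=u_1u_2(e^\rho-1-\rho)+(u_1-1)(u_2-1)(1+\rho),
\end{split}
\end{equation}
which is at most $C\Delta^2$ in absolute value. By \eqref{eq:replica}, the quantities
\[ A_n=|\langle r_+\,\vx^{\otimes n}\rangle'|+|\langle r_-\,\vx^{\otimes n}\rangle'| \]
therefore satisfy $\Eg A_n^2\le CN^n\langle\Delta^{n+2}\rangle'$, so that
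\begin{equation}\label{eq:A}
\Eg A_0^2\le C\delta^2,\qquad\Eg A_1^2\le CN\delta^3,\qquad\Eg A_2^2\le CN^2\delta^3.
\end{equation}
They control every term containing $r$, because $|\langle\psi(\sigma_i)\,r\,\vx^{\otimes n}\rangle_0|\le A_n\max|\psi|$ for any function $\psi$. The other terms involve $M'$, $M'\vg$ and $B=\langle(\vg\cdot\vx)\,\vx\otimes\vx\rangle'$, for which
\begin{equation}\label{eq:M}
|M'|^2\le N^2\delta^2,\qquad\Eg|B|^2\le tN^2\delta^3,\qquad\Eg|M'\vg|^4\le3\big(t|M'|^2/N\big)^2\le CN^2\delta^4.
\end{equation}
Here the first two bounds follow from \eqref{eq:replica}, and the third holds because $M'\vg$ is a centered Gaussian vector under $\Eg$.

\begin{proof}[Proof of Prop.\ \ref{prop:cavity}]
Since $\langle\vx\rangle'=0$, \eqref{eq:tilt} gives $w=1+\langle r\rangle_0$ and $w(m_i-\tau)=\langle(\sigma_i-\tau)r\rangle_0$. So $\theta=|w^{-1}-1|+|m_i-\tau|$ is at most $C\min(1,A_0)$, and
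\begin{equation}\label{eq:theta}
\Eg\theta^2+\Eg\theta^4\le C\delta^2.
\end{equation}
By Lemma \ref{lm:delta}, this proves the first claim.

Next, \eqref{eq:tilt} gives
\[ (m_{ik})_{k\ne i}=\langle(\sigma_i-m_i)\vx\rangle=w^{-1}(1-m_i\tau)M'\vg+w^{-1}\langle(\sigma_i-m_i)\,r\,\vx\rangle_0. \]
This vector differs from $(1-\tau^2)M'\vg$ by at most $2\theta|M'\vg|+CA_1$ in norm. By Cauchy-Schwarz and \eqref{eq:A}--\eqref{eq:theta},
\[ \Eg\sum_{k\ne i}\big(m_{ik}-(M'\vg)_k\sech^2Y\big)^2\le CN\delta^3. \]
By symmetry, the $N-1$ summands have the same expectation under $\bE$. The summand $k=j$ gives $\bE(\sqrt Nm_{ij}-X)^2\le CN\,\bE\delta^3\to0$, which is the second claim.

Finally, $(m_{kl})_{k,l\ne i}=\langle\vx\otimes\vx\rangle-\langle\vx\rangle\otimes\langle\vx\rangle$, where
\[ w\langle\vx\otimes\vx\rangle=M'+\tau B+\langle r\,\vx\otimes\vx\rangle_0,\qquad w\langle\vx\rangle=\tau M'\vg+\langle r\,\vx\rangle_0. \]
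The norm $|\langle\vx\rangle|$ is bounded both by $C\max(|M'\vg|,A_1)$ and by $2\sqrt N$. Hence $|\langle\vx\rangle|^2\le C(|M'\vg|^2+\sqrt NA_1)$, and
\[ \big|(m_{kl})_{k,l\ne i}-M'\big|\le\theta|M'|+C\big(|B|+A_2+|M'\vg|^2+\sqrt NA_1\big). \]
By \eqref{eq:A}--\eqref{eq:theta} and $\delta\le4$, the square of the right side has expectation at most $CN^2\,\bE\delta^3$. The $N-1$ rows contribute equally by symmetry, so row $j$ contributes at most $CN\,\bE\delta^3\to0$. This is the third claim.
\end{proof}

\section{Limit of the Conditional Covariance}\label{sec:row}

It remains to justify \eqref{eq:row}. Its error, in the full system and in the system without spin $i$, is
\[ D=(1-t\mu)S-m_{jj}^2=\sum_{k\ne j}m_{jk}^2-t\mu S,\qquad D'=(1-t\mu)S'-(m'_{jj})^2. \]
We test $D$ against a truncation of itself. Symmetry reduces the sum over $k$ to the term $k=i$, and the test function hardly depends on $\vg$, so we can integrate over $\vg$.

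\begin{proof}[Proof of Prop.\ \ref{prop:row}]
\emph{Step 1: the conditional mean of $X^2$.} We have $|q'-q|\le\delta$ and $|M'|^2\le N^2\delta^2$. Moreover, \eqref{eq:replica} with $f(\vx)=\vx\cdot\vm'$ and $n=1$ gives $|M'\vm'|^2\le N^3\delta^3$. By symmetry and Lemma \ref{lm:delta},
\begin{equation}\label{eq:kappa}
\bE\kappa^2+\bE\big[S'|q'-q|\big]=\frac{\bE|M'\vm'|^2}{N(N-1)}+\frac{\bE\big[|M'|^2|q'-q|\big]}{N-1}\le CN\,\bE\delta^3\to0.
\end{equation}
Thus $\kappa\to0$ in probability, and $q'\to q$ because $\bE\delta^3\to0$. Let $F=\sech^4$. Two Gaussian integrations by parts, using \eqref{eq:cov}, give
\[ \Eg X^2=\Eg\,\xi^2F(Y)=tS'\,\Eg F(Y)+t^2\kappa^2\,\Eg(\partial^2F)(Y). \]
The map $v\mapsto\bE F(h+\sqrt v\,Z)$ has derivative bounded by $\frac12\sup|\partial^2F|$, so $|\Eg F(Y)-\mu|\le C|q'-q|$. With \eqref{eq:kappa}, we obtain
\begin{equation}\label{eq:condmean}
\bE\big|\Eg X^2-t\mu S'\big|\to0.
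\end{equation}

\emph{Step 2: comparison of the two systems.} Let $s=(\bE S)^{1/2}$ and $s'=(\bE S')^{1/2}$. By symmetry, $s^2\le1+N\,\bE m_{ij}^2$. Prop.\ \ref{prop:cavity} and \eqref{eq:condmean} therefore give
\[ s\le1+\|X\|_2+o(1)\le1+\sqrt{t\mu}\,s'+o(1),\qquad s'\le s+o(1). \]
Since $t\mu<1$, the numbers $s$, $s'$ and $\|X\|_2$ are bounded in $N$, and $\bE m_{ij}^2=O(1/N)$. By Cauchy-Schwarz, we may then pass to squares in Prop.\ \ref{prop:cavity}:
\begin{equation}\label{eq:L1}
\bE\big|(N-1)m_{ij}^2-X^2\big|+\bE|S-S'|+\bE|D-D'|\to0.
\end{equation}

\emph{Step 3: the law of large numbers.} Put $\phi=\min(D,1)$ and $\phi'=\min(D',1)$. Both lie in $[-1,1]$, because $D,D'\ge-1$. By \eqref{eq:L1}, $\|\phi-\phi'\|_2\to0$. The variable $\phi$ is unchanged by permutations of the sites that fix $j$, so symmetry and \eqref{eq:L1} give
\[ \bE[D\phi]=\bE\big[((N-1)m_{ij}^2-t\mu S)\phi\big]=\bE\big[(X^2-t\mu S)\phi\big]+o(1). \]
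Since $\phi'$ does not depend on $\vg$, \eqref{eq:condmean} and \eqref{eq:L1} give $\bE[(X^2-t\mu S)\phi']=o(1)$. Subtracting, we find
\[ \bE[D\phi]\le\bE\big[X^2(\phi-\phi')_+\big]+\bE\big[S(\phi'-\phi)_+\big]+o(1). \]
Let $K=2/(1-t\mu)$. If $\phi>\phi'$, then $D'<1$ and hence $S'<K$. In the same way, $\phi'>\phi$ implies $S<K$. Since $\Eg X^4\le\Eg\xi^4=3(tS')^2$, Cauchy-Schwarz yields
\[ \bE[D\phi]\le(\sqrt3\,t+1)K\,\|\phi-\phi'\|_2+o(1)\to0. \]
But $D\phi=\min(D^2,|D|)$, so $D\to0$ in probability. By \eqref{eq:L1}, also $(1-t\mu)S'-m_{jj}^2\to0$ in probability.
\end{proof}

\end{document}
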